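# A projection proof of the mean-variance efficient frontier with discontinuous prices and random horizon

Claude

*Autonomous unpublished manuscript*

Dear editor,

Markowitz [1] posed the mean-variance problem for one period, and Zhou and Li [2] treated it in continuous time by linear quadratic control. Lim allowed random coefficients in an incomplete market [3] and then price jumps [4], while Yu [5] and Lv et al. [6] allowed a random exit time. Wang and Wu [7] combined these features. Their main theorem expresses the efficient portfolios and frontier through two backward stochastic differential equations (BSDEs): a stochastic Riccati equation (SRE), and a linear equation with unbounded coefficients. The difficulty lies in solving these two equations.

Two routes to such equations are known. The first approximates the SRE, by Lipschitz generators [8], by iteration [3, 9], or by truncation followed by Kobylanski's theorem on quadratic BSDEs [10, 11]. The linear equation then needs a separate argument, usually with martingales of bounded mean oscillation (BMO) [12]. The second route starts from the control problem. With Brownian noise, one inverts the optimal state [13, 14]. With jumps that state can vanish, and one constructs and decomposes a value process instead [15–17]. (The letter [7] prints no proofs. For the SRE it refers to an online supplement, which we have not seen.)

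This letter gives a shorter proof of the main theorem of [7] and of the results behind it. The hypotheses are those of [7]: the coefficients and the exit density are bounded and predictable for the Brownian filtration, and the covariance and the survival probability are bounded below. We temporarily replace the jumps by Brownian noise with the same covariance. In that market the wealth process of least norm never vanishes, and *both* BSDEs are solved by ratios of its conditional moments. No approximation of the equations, nonlinear BSDE theory, BMO estimate, change of measure or decomposition of a value process is needed.

Several ingredients have precedents. Writing the Riccati solution as the adjoint process divided by the optimal state is the method of [13, 14]. The wealth of least norm is the hedging numéraire of Gouriéroux et al. [18], and the two ratios correspond to the opportunity and mean value processes of Černý and Kallsen [15]. Our positivity proof adapts a Cauchy–Schwarz argument of Delbaen and Schachermayer [19]. Completing the square, localizing, and deducing uniqueness from the value are standard steps; see [10]. The contribution here is the passage to a continuous market and back, which lets one short construction solve both equations of the jump model.

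**Formulation.** Fix $T>0$ and a complete probability space; all filtrations are augmented. Let $W$ be a $d$-dimensional Brownian motion with filtration $\mathbb F$. Let $N$ be an $n$-dimensional doubly stochastic Poisson process with intensities $\lambda_j\ge0$, and let $\mathbb G$ be generated by $W$ and $N$. Put $M_j=N_j-\int_0^\cdot\lambda_j\,dt$ and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Thus $W$ is a $\mathbb G$-Brownian motion, and $M$ is a purely discontinuous $\mathbb G$-martingale with predictable covariation $\int_0^\cdot D\,dt$.

We write $\mathcal P^2$ for the predictable processes with $\mathbb E\int|\phi|^2dt<\infty$, $\mathcal S^2$ for the continuous adapted processes with $\mathbb E\sup|\phi|^2<\infty$, and $\mathcal L^\infty$ for the bounded adapted processes.

The market has a bond with interest rate $r$ and $m$ stocks with appreciation rates $\mu_i$, volatility matrix $\sigma$ and relative jump sizes $\theta$. Set $b_i=\mu_i+\sum_j\theta_{ij}\lambda_j-r$. A portfolio $\pi$ is admissible if $\pi\in\mathcal P^2(\mathbb G,\mathbb R^m)$, and its wealth follows

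$$dx=(rx+\pi'b)\,dt+\pi'\sigma\,dW+\pi'\theta\,dM,\qquad x(0)=x_0. \tag{1}$$

The exit time is a positive random variable $\tau$, and $F(t)=\mathbf P(\tau\le t\mid\mathcal G_t)$.

**Assumption 1.** The processes $r,\mu,\sigma,\theta,\lambda_j$ are bounded and $\mathbb F$-predictable, and $\Sigma:=\sigma\sigma'+\theta D\theta'\ge\delta I$ for a constant $\delta>0$.

**Assumption 2.** $F(t)=\int_0^ta\,ds$, where $a\ge0$ is bounded and $\mathbb F$-predictable.

**Assumption 3.** $1-F(T)\ge\varepsilon$ for a constant $\varepsilon>0$.

The $\mathbb F$-predictability in Assumption 1 is implicit in [7], whose BSDEs are posed in $\mathbb F$. The positive lower bound on the $\lambda_j$ imposed there will not be used.

Introduce a random probability measure on $[0,T]$, with a point mass at $T$, and its inner product:

$$\nu(dt)=a(t)\,dt+(1-F(T))\,\delta_T(dt),\qquad \langle x,y\rangle=\mathbb E\int xy\,d\nu,\qquad \|x\|^2=\langle x,x\rangle .$$

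Given $z\in\mathbb R$, Problem (MV) is

$$\text{minimize } J_{\rm MV}(\pi)=\|x-z\|^2\quad\text{over admissible }\pi\text{ with } J_1(\pi)=\langle x,1\rangle=z .$$

It is feasible if the constraint can be met, and a minimizer is called efficient.

As in [7], $\operatorname{Var}[x(T\wedge\tau)]$ stands for $J_{\rm MV}(\pi)$ when $J_1(\pi)=z$. Indeed, $\mathbb E\phi(T\wedge\tau)=\mathbb E\int\phi\,d\nu$ for predictable $\phi\ge0$, as one checks on $\phi=1_A1_{(s,T]}$ with $A\in\mathcal G_s$. So this is the variance of the exit wealth, taken before the jump should exit coincide with a price jump.

**Feasibility.** Let $(\psi,\xi)\in\mathcal S^2(\mathbb F,\mathbb R)\times\mathcal P^2(\mathbb F,\mathbb R^d)$ be the solution of

$$d\psi=-(r\psi+a)\,dt+\xi'dW,\qquad \psi(T)=1-F(T). \tag{2}$$

**Proposition 1.** Under Assumptions 1–3, Problem (MV) is feasible for all $z\in\mathbb R$ if and only if

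$$\mathbb E\int_0^T|b\psi+\sigma\xi|^2dt>0. \tag{3}$$

The proof is in Appendix A. For a multiplier $\lambda\in\mathbb R$, Problem (OP) is to minimize, over all admissible $\pi$,

$$J(\pi,\lambda)=J_{\rm MV}(\pi)+2\lambda(J_1(\pi)-z)=\|x+\lambda-z\|^2-\lambda^2 .$$

**Wellposedness of related BSDEs.** With the abbreviation $\beta=b+\sigma\Lambda/p$, the two equations of [7] read

$$dp=\big[-2a-2rp+p\,\beta'\Sigma^{-1}\beta\big]dt+\Lambda'dW,\qquad p(T)=2(1-F(T)), \tag{4}$$

$$dh=\Big[rh+\frac{2a}{p}(h-1)+\beta'\Sigma^{-1}\sigma\eta-\frac{\Lambda'\eta}{p}\Big]dt+\eta'dW,\qquad h(T)=1. \tag{5}$$

**Theorem 1.** Under Assumptions 1–3, equation (4) has exactly one solution $(p,\Lambda)\in\mathcal L^\infty(\mathbb F,\mathbb R)\times\mathcal P^2(\mathbb F,\mathbb R^d)$ such that $k\le p\le K$ for some constants $K>k>0$.

**Theorem 2.** Under Assumptions 1–3, equation (5) has exactly one solution $(h,\eta)\in\mathcal S^2(\mathbb F,\mathbb R)\times\mathcal P^2(\mathbb F,\mathbb R^d)$. It satisfies $e^{-\|r\|_\infty T}\le h\le e^{\|r\|_\infty T}$. If $r\ge0$, then $h\le1$. If $r>0$ almost everywhere, then $h<1$ on $[0,T)$.

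In [7] the bound $h\le1$ is stated without mention of the sign of $r$. The sign matters, since $h(t)=e^{-r(T-t)}$ when $a=0$ and $r$ is constant. Theorems 3 and 4 hold for rates of either sign.

The solutions are obtained as follows. Enlarge the probability space to carry an $n$-dimensional Brownian motion $B$ independent of $W$. Put $\widetilde W=(W',B')'$ and $\tilde\sigma=(\sigma,\theta D^{1/2})$, so that $\tilde\sigma\tilde\sigma'=\Sigma$. The *continuous market* has the filtration $\mathbb H$ of $\widetilde W$ and the wealth equation

$$dx=(rx+\pi'b)\,dt+\pi'\tilde\sigma\,d\widetilde W,\qquad \pi\in\mathcal P^2(\mathbb H,\mathbb R^m). \tag{6}$$

Write

$$R(t)=\exp\int_0^tr\,ds,\qquad \mathcal I_t[\phi]=\mathbb E\Big[\int_{[t,T]}\phi\,d\nu\,\Big|\,\mathcal H_t\Big].$$

Let $X$ have the least norm among the solutions of (6) starting at $1$. Then

$$p(t)=\frac{2\,\mathcal I_t[X^2]}{X(t)^2},\qquad h(t)=\frac{R(t)\,\mathcal I_t[X]}{\mathcal I_t[RX]} . \tag{7}$$

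Appendix B proves that (7) gives solutions with the stated bounds. Uniqueness is proved in Appendix C.

**Solution to Problem (OP).** Return to the market with jumps, and consider (1) under the feedback

$$\pi^\lambda(t)=-\Sigma(t)^{-1}\Big[\beta(t)\big(x(t-)+(\lambda-z)h(t)\big)+(\lambda-z)\sigma(t)\eta(t)\Big]. \tag{8}$$

Define

$$\ell=\tfrac12p\big(|\eta|^2-\eta'\sigma'\Sigma^{-1}\sigma\eta\big)+a(h-1)^2,\qquad \Delta=\mathbb E\int_0^T\ell\,dt,$$

and write $p_0=p(0)$ and $h_0=h(0)$.

**Theorem 3.** Under Assumptions 1–3, $0\le\Delta<\infty$, and $\pi^\lambda$ is admissible and optimal for Problem (OP). The optimal value is

$$J(\pi^\lambda,\lambda)=\big(\tfrac12p_0h_0^2+\Delta-1\big)(\lambda-z)^2+(p_0h_0x_0-2z)(\lambda-z)+\tfrac12p_0x_0^2-z^2. \tag{9}$$

The proof is in Appendix C.

**Efficient portfolios and efficient frontier.** The main theorem of [7] now follows by choosing the multiplier (Appendix D).

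**Theorem 4.** Under Assumptions 1–3 and condition (3), $\frac12p_0h_0^2+\Delta-1<0$. For each $z\in\mathbb R$, the portfolio $\pi^*=\pi^{\lambda^*}$ with

$$\lambda^*-z=\frac{2z-p_0h_0x_0}{p_0h_0^2+2\Delta-2} \tag{10}$$

is efficient, and its wealth $x^*$ satisfies

$$\operatorname{Var}[x^*(T\wedge\tau)]=\frac{p_0h_0^2+2\Delta}{2-2\Delta-p_0h_0^2}\Big(z-\frac{p_0h_0x_0}{p_0h_0^2+2\Delta}\Big)^2+\frac{p_0\Delta}{p_0h_0^2+2\Delta}\,x_0^2. \tag{11}$$

## Appendix A. Preliminaries and proof of Proposition 1

We use Itô's formula, Doob's inequality, optional sampling and orthogonal projection, together with two textbook facts [20, Chapters IV and V].

- In a filtration generated by a Brownian motion and an independent initial $\sigma$-field, every martingale is continuous. Every square integrable one is its initial value plus the stochastic integral of a process in $\mathcal P^2$.
- For semimartingales $H$ and $L$, the linear equation $x=H+\int x_-\,dL$ has a unique càdlàg adapted solution.

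We say that $\phi$ has *drift* $\alpha$ if $\phi-\int\alpha\,dt$ is a local martingale. Expectations are taken by the following rule.

(∗) If $\mathbb E\sup|\phi|<\infty$ and $\mathbb E\int\alpha^-dt<\infty$, then $\mathbb E\int|\alpha|\,dt<\infty$ and $\phi-\int\alpha\,dt$ is a martingale.

Indeed, localization and monotone convergence give $\mathbb E\int\alpha^+dt\le2\mathbb E\sup|\phi|+\mathbb E\int\alpha^-dt$. The local martingale therefore has an integrable supremum.

In either market, a *wealth process on $[s,T]$* is a solution of the wealth equation with a square integrable initial value at time $s$ and a portfolio in $\mathcal P^2$. We write $\mathbb E_t$ for conditional expectation in that market's filtration, and $C$ for constants that may change from line to line.

**Lemma 1.** Let $x$ be a wealth process on $[s,T]$ in either market. For $t\in[s,T]$ and every stopping time $\rho$ with values in $[t,T]$,

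$$\mathbb E\sup x^2\le C\,\mathbb E\Big[x(s)^2+\int_s^T|\pi|^2\Big],\qquad x(t)^2+\mathbb E_t\int_t^\rho|\pi|^2\le C\,\mathbb E_t\,x(\rho)^2 .$$

*Proof.* For the first bound, apply the Cauchy–Schwarz and Doob inequalities to $x/R$. For the second, let $\kappa=2\|r\|_\infty+2\|b\|_\infty^2/\delta$. In both markets $e^{\kappa t}x^2$ has drift

$$e^{\kappa t}\big[(\kappa+2r)x^2+2x\pi'b+\pi'\Sigma\pi\big]\ge\tfrac\delta2|\pi|^2 .$$

Now use (∗) and optional sampling. ∎

*Proof of Proposition 1.* Equation (2) says that $R\psi+\int_0^\cdot aR\,dt$ is the $\mathbb F$-martingale with terminal value $\int R\,d\nu$. Martingale representation therefore solves it uniquely. For $x$ as in (1), the product $x\psi$ has drift $-ax+\pi'(b\psi+\sigma\xi)$. Hence

$$J_1(\pi)=\psi(0)x_0+\mathbb E\int_0^T\pi'(b\psi+\sigma\xi)\,dt. \tag{A1}$$

This affine functional takes every real value exactly when (3) holds. ∎

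## Appendix B. Existence and bounds in Theorems 1 and 2

All wealth processes in this appendix belong to the continuous market. For progressive $\phi$ on $[0,T]$ with $\mathbb E\int|\phi|\,d\nu<\infty$, the process $\mathcal I[\phi]$ is an $\mathbb H$-martingale minus $\int_0^\cdot a\phi\,dt$. Thus it is continuous, it has drift $-a\phi$, and its defining formula holds at stopping times.

For $s\in[0,T)$, let $\mathbb H^s$ be generated by $W$ and the increments of $B$ after time $s$. In particular, $\mathbb H^0=\mathbb H$.

**Lemma 2 (projection).** For each $s\in[0,T)$ there are an $\mathbb H^s$-adapted wealth process $X^s$ on $[s,T]$ with $X^s(s)=1$, and a pair $(Y^s,Z^s)\in\mathcal S^2\times\mathcal P^2$, such that

$$dY^s=-(rY^s+aX^s)\,dt+(Z^s)'d\widetilde W,\qquad Y^s(T)=(1-F(T))X^s(T), \tag{B1}$$

$$bY^s+\tilde\sigma Z^s=0. \tag{B2}$$

Moreover, for $t\in[s,T]$ and every $\mathbb H$-adapted wealth process $x$ on $[t,T]$,

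$$x(t)Y^s(t)=\mathcal I_t[xX^s]. \tag{B3}$$

*Proof.* Let $\mathcal K$ be the space of wealth processes on $[s,T]$ with initial value $0$ and an $\mathbb H^s$-predictable portfolio. By Lemma 1 and $\nu(\{T\})\ge\varepsilon$, the norm $(\mathbb E\int_{[s,T]}x^2d\nu)^{1/2}$ on $\mathcal K$ is equivalent to the $\mathcal P^2$ norm of the portfolio. So $\mathcal K$ is complete. Let $X^s$ be the element of least norm in $R/R(s)+\mathcal K$. It is orthogonal to $\mathcal K$.

Define $Y^s$ by requiring $RY^s+\int_s^\cdot aRX^s\,dt$ to be the $\mathbb H^s$-martingale with terminal value $\int_{[s,T]}RX^s\,d\nu$. On $[s,T]$, the filtration $\mathbb H^s$ is generated by $\mathcal F_s$ and $\widetilde W-\widetilde W(s)$. Martingale representation then gives (B1).

For any wealth process $x$, the product $xY^s$ has drift $-axX^s+\pi'(bY^s+\tilde\sigma Z^s)$ in $\mathbb H$. By (∗),

$$\mathcal I_t[xX^s]=x(t)Y^s(t)+\mathbb E_t\int_t^T\pi'(bY^s+\tilde\sigma Z^s).$$

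Take $t=s$, choose $x\in\mathcal K$ with portfolio $bY^s+\tilde\sigma Z^s$, and take expectations. Orthogonality gives (B2), and the last display becomes (B3). ∎

Drop the superscript when $s=0$. Both $X$ and the bond $R$ are wealth processes, so (B3) gives

$$XY=\mathcal I[X^2],\qquad RY=\mathcal I[RX]. \tag{B4}$$

**Lemma 3 (positivity).** Almost surely $X>0$ on $[0,T]$, and $Y/X$ lies between two positive constants.

*Proof.* The process $U=R^{-2}\mathcal I[R^21_{\{X\ne0\}}]$ is continuous and bounded. By (B4), Assumption 3 and Lemma 1, there is a constant $k_0>0$ with

$$X(t)Y(t)\ge\varepsilon\,\mathbb E_tX(T)^2\ge k_0X(t)^2 .$$

By (B4) and the conditional Cauchy–Schwarz inequality, $Y^2\le U\,XY$. By continuity these inequalities hold for all $t$ at once. Hence

$$k_0\le Y/X\le U\qquad\text{wherever }X\ne0. \tag{B5}$$

Let $\zeta=\inf\{t:X(t)=0\}\wedge T$, which is positive. Then $U\ge k_0$ on $[0,\zeta)$, so $U(\zeta)\ge k_0$.

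On the event $\{X(\zeta)=0\}$, however, (B4) gives $\mathcal I_\zeta[X^2]=0$. On that event $X$ vanishes $\nu$-almost everywhere on $[\zeta,T]$, and so $U(\zeta)=0$. The event is therefore null. Thus $X>0$, and (B5) gives the bounds. ∎

We may now define

$$p=2Y/X,\qquad h=\mathcal I[X]/Y .$$

These are Itô processes in $\mathbb H$, and they agree with (7) by (B4). It remains to remove $B$ and read off their equations.

**Lemma 4 (removal of the added noise).** The processes $p$ and $h$ are $\mathbb F$-adapted. Their local martingale parts are $\int\Lambda'dW$ and $\int\eta'dW$ for some $\mathbb F$-predictable $\Lambda$ and $\eta$.

*Proof.* Fix $s<T$ and $j\ge1$. The process $x=1_{\{X(s)\le j\}}(X-X(s)X^s)$ is a wealth process on $[s,T]$ with $x(s)=0$. By (B3), $\mathcal I_s[xX]=\mathcal I_s[xX^s]=0$, whence $\mathcal I_s[x^2]=0$. Since $j$ is arbitrary, $X=X(s)X^s$ holds $\nu$-almost everywhere on $[s,T]$. Formula (7) becomes

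$$p(s)=2\,\mathcal I_s[(X^s)^2],\qquad h(s)=R(s)\,\mathcal I_s[X^s]\big/\mathcal I_s[RX^s].$$

The variables being conditioned are $\mathcal H^s_T$-measurable, and $B|_{[0,s]}$ is independent of $\mathcal H^s_T$. Conditioning them on $\mathcal H_s$ is thus the same as conditioning on $\mathcal F_s$. This proves adaptedness.

Let $\phi$ be $p$ or $h$, and let $(t_i)$ be a partition of $[0,t]$. Given $\mathcal F_T$, each component of

$$\sum_i\big(\phi(t_{i+1})-\phi(t_i)\big)\big(B(t_{i+1})-B(t_i)\big)$$

is a centered Gaussian variable with variance at most $T\max_i|\phi(t_{i+1})-\phi(t_i)|^2$. This bound tends to zero with the mesh. So $[\phi,B]=0$, and $\phi$ has no $dB$ term. Its $dW$ integrand is the density of the $\mathbb F$-adapted process $[\phi,W]$, and can be chosen $\mathbb F$-predictable. ∎

In particular, $p,h,\Lambda,\eta$ are functionals of $W$ and are defined on the original space.

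*The equations.* Let $u$ be the portfolio of $X$ and put $v=u/X$. Denote the drifts of $p$ and $h$ by $\alpha$ and $\gamma$. Comparing martingale parts in $2Y=pX$ gives

$$Z/Y=\tilde\sigma'v+(\Lambda'/p,\,0)' .$$

Hence (B2) says that $v=-\Sigma^{-1}\beta$. Next compare drifts in $Y=pX/2$ and in $\mathcal I[X]=hY$, and divide by $Y$:

$$-r-\frac{2a}p=\frac\alpha p+r+v'\beta,\qquad -\frac{2a}p=\gamma-\Big(r+\frac{2a}p\Big)h+\eta'\Big(\sigma'v+\frac\Lambda p\Big).$$

With $v=-\Sigma^{-1}\beta$, these are exactly the drifts in (4) and (5). The terminal conditions follow from (B1).

*The bounds.* Lemma 3 gives $k\le p\le K$. Since $X>0$, formula (7) shows that $1/h(t)$ is a weighted average of $R(\cdot)/R(t)$ over $[t,T]$. This gives the two-sided bound on $h$, and $h\le1$ when $r\ge0$.

Suppose $r>0$ almost everywhere, and let $\rho$ be the first time that $h=1$. On $\{\rho<T\}$ we would have

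$$0=Y(\rho)-\mathcal I_\rho[X]\ge\varepsilon\,\mathbb E_\rho\big[(R(T)/R(\rho)-1)X(T)\big]>0 .$$

So $\rho=T$ almost surely.

Finally, the bounded process $p^2$ has drift $2p\alpha+|\Lambda|^2\ge|\Lambda|^2-C$, so $\Lambda\in\mathcal P^2$ by (∗). The bounded process $h^2$ has drift $2h\gamma+|\eta|^2\ge\frac12|\eta|^2-C(1+|\Lambda|^2)$, so $\eta\in\mathcal P^2$ as well. ∎

## Appendix C. Proof of Theorem 3 and of uniqueness

We work in the market with jumps. Let $(p,\Lambda)$ and $(h,\eta)$ be *any* solutions in the classes of Theorems 1 and 2. Since $\sigma\sigma'\le\Sigma$, the matrix $\Sigma^{-1/2}\sigma$ has operator norm at most one. Hence $\ell\ge0$ and $0\le\Delta<\infty$.

Fix $c\in\mathbb R$, a starting time $s<T$, and a bounded $\mathcal F_s$-measurable initial wealth $\chi$. Set

$$\Pi(t,x)=-\Sigma^{-1}\big[\beta(x-ch)-c\sigma\eta\big].$$

For $c=z-\lambda$, this is the feedback (8).

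*Completing the square.* Let $\pi$ be predictable with $\int_s^T|\pi|^2dt<\infty$ almost surely, and let $x$ be its wealth. Put $y=x-ch$ and $w=\pi-c\Sigma^{-1}\sigma\eta$. The predictable quadratic variation of the martingale part of $y$ has density

$$\pi'\Sigma\pi-2c\pi'\sigma\eta+c^2|\eta|^2=w'\Sigma w+c^2\big(|\eta|^2-\eta'\sigma'\Sigma^{-1}\sigma\eta\big).$$

Also $d[p,y]=\Lambda'(\sigma'\pi-c\eta)\,dt$. By (1) and (5), $\int p\,dy+[p,y]$ therefore has drift $p(ry+\beta'w)-2ac(h-1)$. Using (4), we find that $\frac12py^2$ has drift

$$\tfrac12p\,(w+y\Sigma^{-1}\beta)'\Sigma(w+y\Sigma^{-1}\beta)+c^2\ell-a\big(y+c(h-1)\big)^2 .$$

Here $w+y\Sigma^{-1}\beta=\pi-\Pi(\cdot,x)$ and $y+c(h-1)=x-c$. Thus

$$\Phi=\tfrac12p(x-ch)^2+\int_s^\cdot a(x-c)^2dt\quad\text{has drift}\quad\tfrac12p\,(\pi-\Pi)'\Sigma(\pi-\Pi)+c^2\ell. \tag{C1}$$

Its terminal value is $\Phi(T)=\int_{[s,T]}(x-c)^2d\nu$.

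*Admissibility.* Under $\pi=\Pi(\cdot,x_-)$, the wealth equation is linear with coefficients in $\mathcal P^2$. It has a unique càdlàg solution, and then $\int_s^T|\pi|^2dt<\infty$ almost surely.

Choose stopping times $\rho_j\uparrow T$ that localize (C1) and satisfy $\int_s^{\rho_j}|\pi|^2dt\le j$. Then $\mathbb E\Phi(\rho_j)\le\mathbb E\Phi(s)+c^2\Delta$. Since $p\ge k$ and $h\in\mathcal S^2$, it follows that $\sup_j\mathbb E\,x(\rho_j)^2<\infty$. Lemma 1, applied to the portfolio $\pi1_{[s,\rho_j]}$, bounds $\mathbb E\int_s^{\rho_j}|\pi|^2dt$ uniformly in $j$. Hence $\pi\in\mathcal P^2$.

*Optimality.* For every admissible portfolio, (∗) applies to (C1). So the feedback attains the minimum

$$V_s(\chi,c):=\min_\pi\mathbb E\int_{[s,T]}(x-c)^2d\nu=\mathbb E\Big[\tfrac12p(s)\big(\chi-ch(s)\big)^2+c^2\int_s^T\ell\,dt\Big]. \tag{C2}$$

Take $s=0$, $\chi=x_0$ and $c=z-\lambda$, and subtract $\lambda^2$. This gives (9) and proves Theorem 3.

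*Uniqueness.* The definition of $V_s$ does not involve the BSDEs. For $c=0$ the argument above makes no use of $(h,\eta)$, and it gives

$$\mathbb E[p(s)1_A]=2V_s(1_A,0),\qquad A\in\mathcal F_s .$$

This determines $p(s)$. Then

$$2\,\mathbb E[p(s)h(s)1_A]=V_s(-1_A,1)-V_s(1_A,1)$$

determines $h(s)$. By continuity $p$ and $h$ are unique, and so are their martingale integrands. This completes the proofs of Theorems 1 and 2. ∎

## Appendix D. Proof of Theorem 4

Put $\Gamma=\frac12p_0h_0^2+\Delta>0$ and $q=\frac12p_0h_0x_0$. By (C2),

$$V(c):=V_0(x_0,c)=\Gamma c^2-2qc+\tfrac12p_0x_0^2,\qquad V_0(0,1)=\Gamma .$$

By (3) and (A1), some wealth process $x$ starting at $0$ has $\langle x,1\rangle=1$. Its multiple $x/\|x\|^2$ also starts at $0$, so

$$\Gamma\le\big\|x/\|x\|^2-1\big\|^2=1-\|x\|^{-2}<1 .$$

This is the first assertion.

Let $x_c$ be the wealth under the feedback that attains $V(c)$. The quadratic $e\mapsto\|x_c-e\|^2-V(e)$ is nonnegative and vanishes at $e=c$. Its derivative vanishes there too, which gives

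$$\langle x_c,1\rangle=q+(1-\Gamma)c .$$

This mean equals $z$ for $c^*=(z-q)/(1-\Gamma)$, and $\lambda^*=z-c^*$ is the multiplier (10).

Thus $\pi^*$ meets the constraint and minimizes $J(\cdot,\lambda^*)$. That functional equals $J_{\rm MV}$ on the constraint set, so $\pi^*$ is efficient. Finally,

$$J_{\rm MV}(\pi^*)=V(c^*)-(z-c^*)^2=\frac{(z-q)^2}{1-\Gamma}-z^2+\tfrac12p_0x_0^2=\frac{\Gamma}{1-\Gamma}\Big(z-\frac q\Gamma\Big)^2+\frac{p_0\Delta}{2\Gamma}x_0^2 ,$$

which is (11). ∎
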